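# Optimal Copyright and Reconstruction Protection from Piecewise Information Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much protection piecewise information limited (PIL) training provides, for every finite data distribution and every notion of similarity. The existing guarantee subtracts the information budget from the entropy that a work retains once all but one small group of training entries is revealed. We replace this quantity by the *core entropy*, which uses many groups at once. First, the failure probability becomes linear in the slack parameters instead of a square root, and an error in the existing statement is repaired. Second, a work can be protected even when the dataset holds more infringing near-copies of it than the group size allows. In that case the existing guarantee is empty. Third, for a work split over many entries, extraction lengths add up. Finally, a weighted form of our guarantee is attained on every distribution, up to a change of parameters that does not depend on the dataset size or the dimension. For independent, identically distributed tokens we find the exact extraction rate.

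## 1 Introduction

A training algorithm can limit what it learns from each small group of entries and still learn a great deal from the dataset as a whole. We ask which works such an algorithm protects.

Anonymous (2027) formalized these limits through PIL algorithms, which reveal at most $\alpha(k)$ bits of $\beta$-approximate max information about any $k\le K$ entries. For a work $R$ and a prompt $P$, their main result (Theorem 1) asserts that extracting $R$ requires a program of about

$$H^*=\max_{|\sigma|\le K}\Big\{H^{\beta'}_{\mathsf{Rec}}(R\mid X_{\notin\sigma}=x_{\notin\sigma},P=p)-\alpha(|\sigma|)\Big\}-1 \tag{1}$$

bits, except with probability $2\sqrt{\beta'+4\beta}$. Here $H_{\mathsf{Rec}}$ is the reconstruction entropy, recalled below.

Formula (1) concedes every entry outside one group to the attacker. It says nothing when those entries contain a near-copy of $R$. For a book split across the dataset, it certifies at most $K$ entries' worth of entropy. We remove both limitations and prove matching converses.

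**Copyright protection.** Vyas et al. (2023) began the formal study of this problem. Cohen (2025) derived clean-room protection from differential privacy (DP) for deduplicated, or "golden", datasets. Anonymous (2027), the closest work to ours, allows many entries to depend on a work. It still requires all but $K$ of them, taken together, to leave the work hard to guess.

**Data reconstruction.** Bounds in terms of a prior guessing probability go back to Balle et al. (2022). Swanberg et al. (2026) treat $n$ targets with a product prior under $(\epsilon,\delta)$-DP, with additive error $n\delta$. Cairney-Leeming et al. (2026) find a sharp transition for one independent target under concentrated DP. Ghosh and Kleinberg (2016) bound inference under DP for weakly dependent entries. Our general bound and its converse allow arbitrary dependence.

**Memorization.** We measure memorization by extraction length, as in Cohen et al. (2024). Feldman et al. (2026) use strong data processing inequalities to compare what an output knows about a population parameter with what it memorizes about the sample. Together with their bound for DP, this gives a Shannon-information counterpart of our Theorem 2. Their DP bound is for $\epsilon\le1$, where it has a better dependence on $\epsilon$ than ours, and it contains $\delta$ times the entropy of an entry. Theorem 2 is a dimension-free tail bound, and it holds for all PIL algorithms and budgets.

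**Techniques from earlier work.** Our deletion argument adapts the peeling of graph cores (Matula and Beck, 1983) and the thickness lemma of Raz and McKenzie (1999). The tensorization in Lemma 3 is standard; see Caputo and Parisi (2020). Theorem 6 uses a change of measure in the style of Tyagi and Watanabe (2018). Its constraints resemble the region of tension of Prabhakaran and Prabhakaran (2012).

### 1.1 Our Contribution: A Guarantee with a Matching Converse

**The model.** A *world* $\omega$ is drawn from a law $\mu$ with finite support $\Omega$. It determines the work $R$, the dataset $S=(X_1,\dots,X_n)$, and a prompt or side information $P$. Any shuffling of the dataset is part of $\omega$. The mechanism uses fresh coins to produce a discrete output $Y=\mathcal M(S)$, such as a generative model $h$. Coins used after training are included in $Y$. The nonempty set $\mathsf{Rec}(r)$ contains the outputs that count as copies of $r$. Logarithms are base two.

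**Definition 1** (Dwork et al., 2015; Anonymous, 2027). We write $I_\infty^\beta(X;Y)\le a$ if every event $O$ satisfies
$$\mathbb P[(X,Y)\in O]\le 2^a\,\mathbb P[(X,Y')\in O]+\beta,$$
where $Y'$ is a copy of $Y$ independent of $X$. A mechanism is $(a,\beta,k)$-PIL if $I^\beta_\infty(X_\sigma;Y)\le a$ for every $|\sigma|\le k$, every fixing of the other entries, and every law of $X_\sigma$.

We say that $\mathcal M$ has *budget* $(\alpha,\beta)$ if it is $(\alpha(k),\beta,k)$-PIL for each $k\in[K]$, where $0=\alpha(0)\le\alpha(1)\le\dots\le\alpha(K)$. The notation $\alpha+c$ adds $c$ to $\alpha(k)$ for $k\ge1$.

**Definition 2** (Anonymous, 2027). The smooth reconstruction entropy is
$$H^{\beta'}_{\mathsf{Rec}}(R)=\max_{\mathbb P[R\in\mathcal E]\le\beta'}\ \min_z\ -\log\mathbb P[z\in\mathsf{Rec}(R),\ R\notin\mathcal E].$$

**Attacks.** A *guess* is a function $z$ from prompts to outputs. It succeeds at $\omega$ if $z(P)\in\mathsf{Rec}(R)$. An *attack* assigns a sequence of guesses to each $y$, and may depend on $\mu$ and $\mathcal M$. Let $G=G(Y,\omega)$ be the index of the first successful guess, or $\infty$ if there is none.

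Regurgitation is the event $G=1$ for the attack whose first guess is $h$. A programming language gives the attack that runs all binary programs on $(Y,P)$ in order of length. If a program of length at most $L$ succeeds, then $G<2^{L+1}$.

**Results.** Theorem 1 is our main guarantee. Corollary 1 specializes it to one group, Theorem 2 to near-duplicates, and Theorem 3 to split works. Theorems 4–6 are converses. Throughout, $\gamma\in(0,1)$ is a free parameter and $t=\log(1/\gamma)$.

## 2 Protection Guarantees from Core Entropy

A *view* is a function $V$ of the world that determines a set $\sigma(V)$ of at most $K$ indices, together with all entries outside that set. It may reveal more, and the set may depend on the data. Write $a(v)=\alpha(|\sigma(v)|)$.

**Definition 3.** Fix views $V_1,\dots,V_m$, an integer $\tau\in[m]$, and an exceptional event $\mathcal E\subseteq\Omega$. An event $A$ is *thin* in the view $V$ at $\omega$ if, for $v=V(\omega)$,
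$$\mu(A\mid V=v)\le\gamma\,2^{-a(v)}.$$
A *core* is a nonempty event that, at each of its points, is thin in fewer than $\tau$ of the views. Let $\mathrm{cov}(A)$ be the least number of guesses such that one of them succeeds at each point of $A$. The *core entropy* is the random variable
$$H_{\mathsf{core}}(\omega)=\min\{\log\mathrm{cov}(A): A\text{ is a core},\ \omega\in A,\ A\cap\mathcal E=\emptyset\},$$
with $\min\emptyset=\infty$.

The event that a given model reproduces $R$ may be very rare. What matters is whether it contains a subset that is reasonably likely from nearly every view of each of its own points.

### 2.1 Protecting Against Copyright Infringement

**Theorem 1.** *Let $\mathcal M$ have budget $(\alpha,\beta)$. For any choices in Definition 3 and any attack,*
$$\mathbb P[\log G<H_{\mathsf{core}}]\le\zeta:=\mu(\mathcal E)+\frac m\tau(\beta+\gamma).$$
*In particular:*

1. ***Regurgitation prevention:*** $\mathbb P[h(P)\in\mathsf{Rec}(R)\text{ and }H_{\mathsf{core}}>0]\le\zeta$.
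2. ***Extraction difficulty:*** *For any language, with probability at least $1-\zeta$, no program of length at most $H_{\mathsf{core}}-1$ maps $(h,P)$ into $\mathsf{Rec}(R)$.*

Proofs for this section are in Appendix A. We begin with a single view.

**Corollary 1.** *Let $V$ be a view that determines $P$, and put $H_v=H^{\beta'}_{\mathsf{Rec}}(R\mid V=v)-a(v)$. For every mechanism with budget $(\alpha,\beta)$, every attack and every value $v$,*
$$\mathbb P[\log G\le H_v-t\mid V=v]\le\beta+\beta'+\gamma.$$

With $\gamma=\beta'$, the failure probability is $\beta+2\beta'$ in place of $2\sqrt{\beta'+4\beta}$. The loss in program length is $\log(1/\beta')$ in place of $2\log(1/\beta')$.

**Choosing the group from the data.** Corollary 1 conditions on the fact that the group was selected. Formula (1) computes the entropy for each fixed group and maximizes afterwards. The difference matters even for shuffled data.

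**Proposition 1.** *Let $n\ge16$, $K=1$ and $\beta'=1/(n+1)$. There are an exchangeable dataset and a mechanism with $\alpha=\beta=0$ for which $H^*\ge\log(1/\beta')$ always holds, while $\mathbb P[h(P)\in\mathsf{Rec}(R)]=1/2>2\sqrt{\beta'}$. Moreover, $H^*$ can be made arbitrarily large.*

Thus Theorem 1 of Anonymous (2027) fails as printed. Corollary 1 is a corrected and stronger form of it. Appendix A.2 also recovers the unsmoothed version of (1), with a penalty for selection.

### 2.2 Protection Against Reconstruction from Near-Duplicates

Let $R=(R^1,\dots,R^d)$ have independent tokens, each possible token value having probability at least $p\in(0,1/2]$. The dataset contains $r>K$ noisy copies $C_1,\dots,C_r$. Given $R$, the tokens $C_i^j$ are independent, and the law of $C_i^j$ depends on $R$ only through $R^j$. A variable $B$, independent of the work and its copies, determines the prompt, the positions of the copies and all other entries.

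Suppose that $R^j$ and $(C^j_{K+1},\dots,C^j_r)$ have maximal correlation at most $\rho<1$ for every $j$. That is, $\rho$ bounds the correlation between any real function of the first and any real function of the second. Put $c_p=\ln(1/p-1)/(1-2p)$, with $c_{1/2}=2$.

**Theorem 2.** *Let $\mathcal M$ have budget $(\alpha,\beta)$, and set*
$$m=\lceil r/K\rceil,\qquad\Gamma=\frac{c_p\,m\,(\alpha(K)+t)}{1-\rho}.$$
*For every similarity relation and every attack,*
$$\mathbb P\big[\log G<H^{\beta'}_{\mathsf{Rec}}(R)-\Gamma\big]\le\beta'+m(\beta+\gamma).$$
*Moreover, $I_\infty^{m(\beta+\gamma)}(R;(Y,B))\le\Gamma$.*

The entropy here is unconditional, and $\Gamma$ does not depend on $d$.

**An example.** Let $R$ be uniform on $\{0,1\}^d$ and let $K=1$. The dataset holds two copies, each with 5% of the bits flipped at random. Any string within Hamming distance $d/10$ of $R$ infringes. With high probability both copies infringe, so $H^*<0$ with probability $1-o(1)$ whenever $\beta'\le1/4$. Theorem 2 gives
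$$\log G\ge0.53\,d-40(\alpha(1)+t)$$
except with probability $2(\beta+\gamma)$.

**A consequence for differential privacy.** An $(\epsilon,\delta)$-DP mechanism is $(\epsilon\log e,\delta,1)$-PIL, as one sees by averaging the DP inequality over two independent values of an entry. Hence
$$I^{2r\delta}_\infty(R;Y)\le\frac{c_p\,r\,(\epsilon\log e+\log(1/\delta))}{1-\rho}.$$
Group privacy has slack at least $\delta e^{(r-1)\epsilon}$, so it is vacuous once $(r-1)\epsilon\ge\ln(1/\delta)$. Our slack is $2r\delta$ for every $\epsilon$. Appendix A.3 shows that noise in the copies is necessary, and that the dependence on $\rho$ is optimal up to a logarithm for two binary copies.

### 2.3 Limiting Memorization of Split Works

**Theorem 3.** *Let $R=(R_1,\dots,R_m)$, and suppose that each output is similar to at most $N_0$ works. For each $j$, let $V_j$ be a view that determines $P,R_1,\dots,R_{j-1}$. Assume that for some $g\ge t$,*
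$$\mathbb P[R_j=x\mid V_j=v]\le2^{-a(v)-g}\quad\text{for all }j,x,v.$$
*Then for every mechanism with budget $(\alpha,\beta)$, every attack and every $\theta\in(0,1)$,*
$$\mathbb P\big[\log G<(1-\theta)\,m\,(g-t)-\log N_0\big]\le\frac{\beta+\gamma}{\theta}.$$

The pieces may be dependent, and the failure probability does not grow with $m$ or $n$.

Consider $m$ independent uniform $d$-bit pieces, one per entry, with $K=1$ and exact reconstruction. Formula (1) certifies about $d-\alpha(1)$ bits, whereas Theorem 3 certifies $(1-\theta)m(d-\alpha(1)-t)$. This is nearly tight, because publishing $\lfloor\alpha(1)-\log(1/\beta)\rfloor$ bits of every piece is within budget by Lemma 1 below. The factor $1/\theta$ is also needed: publishing a random $\theta$ fraction of the pieces with probability $\beta/\theta$ is $(0,\beta,1)$-PIL.

## 3 Implementing Worst-Case PIL Algorithms

We now build mechanisms that attain our guarantees. Proofs are in Appendix B. The following tool extends the bounds on max information by description length (Dwork et al., 2015) and by maximal leakage (Esposito et al., 2019).

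**Lemma 1.** *Let $W$ be a channel and $q$ a measure of total mass at most $2^a$. If $\sum_y(W(y|x)-q(y))_+\le\beta$ for all $x$, then $I^{\beta+\gamma}_\infty(X;Y)\le a+t$ for every input law.*

**A noiseless worst case.** Suppose first that $S$ determines $R$ and $P$, and take $\omega=S$. Use $\tau=1$ and all $m$ *standard views* $V_\sigma=(\sigma,X_{\notin\sigma})$ with $1\le|\sigma|\le K$. Define
$$L_{\beta'}=\max_{\mu(\mathcal E)\le\beta'}\ \min_\omega H_{\mathsf{core}}(\omega).$$

**Theorem 4.** *Every mechanism with budget $(\alpha,\beta)$ and every attack satisfy*
$$\mathbb P[\log G<L_{\beta'}]\le\beta'+m(\beta+\gamma).$$
*Conversely, there are one deterministic mechanism with budget $(\alpha+2t+1,\gamma)$ and one attack such that, for all $\beta'\in[0,1)$,*
$$\mathbb P[\log G\le L_{\beta'}]>\beta'.$$

When $m(\beta+\gamma)$ is small, core entropy therefore gives every quantile of the worst-case extraction length.

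**All distributions and all slacks.** Weighting the views removes both the factor $m$ and the assumption on $R$ and $P$.

**Definition 4.** A *certificate* consists of views $V_j$ and nonnegative functions $b,w_j$ on $\Omega$. Its *cost* is $\mathbb E b+(\beta+\gamma)\sum_j\mathbb Ew_j$. An event $A$ is *$j$-thin* at $\omega$ if, for $v=V_j(\omega)$,
$$\mathbb E[w_j\mathbf 1_A\mid V_j=v]\le\gamma2^{-a(v)}\,\mathbb E[w_j\mid V_j=v].$$
The certificate *blocks* a function $s:\Omega\to[0,1]$ if every nonempty event $A$ contains a point $\omega$ with
$$s(\omega)\le b(\omega)+\sum_{j:\ A\text{ is }j\text{-thin at }\omega}w_j(\omega).\tag{2}$$

For a list $\Lambda$ of $N$ guesses, let $s_\Lambda(x)$ be the probability, given $S=x$, that one of them succeeds. Let $\mathrm{Cert}_N$ be the infimum cost of a certificate that blocks every $s_\Lambda$, using the standard views on the space of datasets. Let $\mathrm{Risk}_N(\alpha,\beta)$ be the supremum of $\mathbb P[G\le N]$ over all attacks and all mechanisms with budget $(\alpha,\beta)$.

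**Theorem 5.** *For every law of $(R,S,P)$, every similarity relation and every $N$,*
$$\mathrm{Risk}_N(\alpha,\beta)\le\mathrm{Cert}_N\le\mathrm{Risk}_N(\alpha+2t+1,\ \beta+2\gamma).$$

No factor is lost in the probability or in the number of guesses. Up to this change of budget, no guarantee that assumes only PIL can improve on ours for any distribution.

**The exact extraction rate.** Fix $n$, and let the tuples $(R^j,X_1^j,\dots,X_n^j)$, $j\in[d]$, be independent with a common finite law $\pi$. There is no prompt, and $\mathsf{Rec}(R)$ is the Hamming ball of radius $\Delta d$. Let $\alpha(k)=a_kd$ with $0<a_1\le\dots\le a_K$. Let $\beta\to0$ with $\log(1/\beta)=o(d)$. For one tuple $(\mathsf R,\mathsf X)\sim\pi$, define
$$\mathcal R=\inf I(\mathsf R;\mathsf Z\mid\mathsf U).$$
The infimum is over finite random variables $\mathsf U,\mathsf Z$ such that
$$I(\mathsf U;\mathsf R\mid\mathsf X)=0,\qquad\mathbb P[\mathsf Z\ne\mathsf R]\le\Delta,\qquad I(\mathsf U;\mathsf X_\sigma\mid\mathsf X_{\notin\sigma})\le a_{|\sigma|}\quad(1\le|\sigma|\le K).$$

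**Theorem 6.** *Fix $\xi>0$ and let $d\to\infty$. For all mechanisms with budget $(\alpha,\beta)$ and all attacks, $\mathbb P[\log G\le(\mathcal R-\xi)d]\to0$. For some mechanisms with that budget and some attacks, $\mathbb P[\log G\le(\mathcal R+\xi)d]\to1$.*

## 4 Future Work

Our converses use mechanisms tailored to the data distribution, so a particular training algorithm may be safer than they suggest. We do not give an efficient way to compute core entropy in general. Theorems 2 and 6 assume independent tokens, and explicit estimates for realistic models of text remain open.

## References

Anonymous. A framework for copyright and reconstruction protection via max information. Submitted to ICLR, 2027.

B. Balle, G. Cherubin, and J. Hayes. Reconstructing training data with informed adversaries. *IEEE S&P*, 2022.

M. Cairney-Leeming, S. Bombari, and M. Mondelli. A sharp transition in data reconstruction under differential privacy. arXiv:2609.37344, 2026.

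P. Caputo and D. Parisi. Block factorization of the relative entropy via spatial mixing. arXiv:2004.10574, 2020.

A. Cohen. Blameless users in a clean room: Defining copyright protection for generative models. arXiv:2506.19881, 2025.

E. Cohen, H. Kaplan, Y. Mansour, S. Moran, K. Nissim, U. Stemmer, and E. Tsfadia. Data reconstruction: When you see it and when you don't. arXiv:2405.15753, 2024.

P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Annals of Applied Probability*, 6(3), 1996.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. arXiv:1506.02629, 2015.

A. El Gamal and Y.-H. Kim. *Network Information Theory*. Cambridge University Press, 2011.

A. R. Esposito, M. Gastpar, and I. Issa. A new approach to adaptive data analysis and learning via maximal leakage. arXiv:1903.01777, 2019.

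V. Feldman, X. Lyu, and K. Talwar. Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. arXiv:2612.46744, 2026.

A. Ghosh and R. Kleinberg. Inferential privacy guarantees for differentially private mechanisms. arXiv:1603.01508, 2016.

D. Matula and L. Beck. Smallest-last ordering and clustering and graph coloring algorithms. *Journal of the ACM*, 30(3), 1983.

V. Prabhakaran and M. Prabhakaran. Assisted common information with an application to secure two-party sampling. arXiv:1206.1282, 2012.

R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica*, 19(3), 1999.

M. Swanberg, M. S. M. S. Annamalai, J. Hayes, B. Balle, and A. Smith. A unified framework for adversary-aware differential privacy bounds. arXiv:2507.08158, 2026.

H. Tyagi and S. Watanabe. Strong converse using change of measure arguments. arXiv:1805.04625, 2018.

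N. Vyas, S. Kakade, and B. Barak. On provable copyright protection for generative models. arXiv:2302.10870, 2023.

## A Supplement to Section 2

### A.1 Generic Form of the Guarantee

In this subsection $\mathcal M$ has budget $(\alpha,\beta)$.

**Theorem 7.** *If one certificate blocks $s_y$ for every $y$, then $\mathbb E\,s_Y(\omega)$ is at most its cost. In particular, if none of the events $T_y$ contains a core, then $\mathbb P[\omega\in T_Y]\le\frac m\tau(\beta+\gamma)$.*

The PIL property enters only through the next lemma.

**Lemma 2.** *Let $\omega$ have any law and let $V$ be a view. Suppose that events $T_y$ satisfy $\mathbb P[T_y\mid V=v]\le\gamma2^{-a(v)}$ for all $y$ and all $v$ of positive probability. Then $\mathbb P[\omega\in T_Y]\le\beta+\gamma$.*

*Proof.* Condition on $V=v$. This fixes $\sigma$ and the other entries, and $\omega\to X_\sigma\to Y$ is a Markov chain. Put $\phi(x,y)=\mathbb P[T_y\mid X_\sigma=x,V=v]$. Apply Definition 1 to the level sets of $\phi$ and integrate. This gives
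$$\mathbb E\phi(X_\sigma,Y)\le2^{a(v)}\,\mathbb E\phi(X_\sigma,Y')+\beta\le\gamma+\beta.$$
The left side equals $\mathbb P[\omega\in T_Y\mid V=v]$. ∎

*Proof of Theorem 7.* Fix $y$ and start from $A_1=\Omega$. While $A_i$ is nonempty, choose $\omega_i\in A_i$ satisfying (2) for $A_i$ and $s_y$, and set $A_{i+1}=A_i\setminus\{\omega_i\}$. Define
$$T_{y,j}=\{\omega_i:A_i\text{ is }j\text{-thin at }\omega_i\}.$$
Every point is eventually deleted, so
$$s_y\le b+\sum_jw_j\mathbf 1_{T_{y,j}}.\tag{3}$$

Suppose that $T_{y,j}$ meets $\{V_j=v\}$, and let $\omega_i$ be the first deleted point of the intersection. The whole intersection lies in $A_i$, and $A_i$ is $j$-thin at $\omega_i$. Hence
$$\mathbb E[w_j\mathbf 1_{T_{y,j}}\mid V_j=v]\le\gamma2^{-a(v)}\,\mathbb E[w_j\mid V_j=v].$$
This also holds when the intersection is empty.

If $\mathbb Ew_j>0$, apply Lemma 2 to the law $w_j\mu/\mathbb Ew_j$. We obtain
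$$\mathbb E\big[w_j(\omega)\mathbf 1\{\omega\in T_{Y,j}\}\big]\le(\beta+\gamma)\,\mathbb Ew_j,$$
and the same is trivially true if $\mathbb Ew_j=0$. Taking expectations in (3) proves the first claim.

For the second claim take $b=0$, $w_j=1/\tau$ and $s_y=\mathbf 1_{T_y}$. If a nonempty $A$ has a point outside $T_y$, that point satisfies (2). Otherwise $A$ is not a core. It is then thin in at least $\tau$ views at one of its points, and that point satisfies (2). ∎

*Proof of Theorem 1.* Let $T_y=\{\omega\notin\mathcal E:\log G(y,\omega)<H_{\mathsf{core}}(\omega)\}$. Suppose that $T_y$ contains a core $A$, and let $\omega\in A$ maximize $G(y,\cdot)$ on $A$. The first $G(y,\omega)$ guesses cover $A$, so
$$H_{\mathsf{core}}(\omega)\le\log\mathrm{cov}(A)\le\log G(y,\omega).$$
This contradicts $\omega\in T_y$. Apply Theorem 7 and add $\mu(\mathcal E)$. The two numbered claims follow by using the attacks described in Section 1.1. ∎

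### A.2 A Single View

*Proof of Corollary 1.* Work under $\mu(\cdot\mid V=v)$, where the prompt is constant. Take $m=\tau=1$, and let $\mathcal E$ attain the smooth reconstruction entropy. Every core $A$ disjoint from $\mathcal E$ satisfies
$$\gamma2^{-a(v)}<\mu(A\mid V=v)\le\mathrm{cov}(A)\,2^{-H_v-a(v)}.$$
Thus $H_{\mathsf{core}}>H_v-t$, and Theorem 1 applies. ∎

*Proof of Proposition 1.* Let $\mathsf{Rec}(r)=\{r\}$ and $Q\ge2(n+1)$. With probability $1/2$, let $R=0$ and let $S$ be a uniformly random unit vector in $\{0,1\}^n$. Otherwise let $R$ be uniform on $[Q]$ and let $S=0$. The prompt is constant. The mechanism ignores its input and returns a model that always outputs $0$, which is correct with probability $1/2$.

Every possible dataset has an index $i$ with $x_{\notin\{i\}}=0$. For each fixed $i$,
$$\mathbb P[R=0\mid X_{\notin\{i\}}=0]=\frac{1/(2n)}{1/(2n)+1/2}=\beta'.$$
Every other value has conditional probability at most $1/Q$. Smoothing removes the value $0$, so $H^*\ge\log Q-1\ge\log(1/\beta')$ on every dataset. Shuffling does not change the joint law. ∎

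Since $Q$ is arbitrary, the example also contradicts the unshuffled variant, Theorem 8 of Anonymous (2027).

**Recovering the unsmoothed formula.** Take $\beta'=0$ in (1). Let $\hat\sigma$ be the maximizer among the $m_0$ candidate sets, and use the view $V=(\hat\sigma,X_{\notin\hat\sigma},P)$. Conditioning additionally on $\hat\sigma=\sigma$ multiplies probabilities by at most $1/\mathbb P[\hat\sigma=\sigma\mid X_{\notin\sigma},P]$. For each $\sigma$, the probability that it is selected while this factor exceeds $m_0/\gamma$ is at most $\gamma/m_0$. Hence $H_V\ge H^*-\log(m_0/\gamma)$ except with probability $\gamma$, and Corollary 1 applies.

### A.3 Near-Duplicates

For a law $\nu$ on $\Omega$ and a random variable $F$, let $D[F]$ be the relative entropy of the law of $F$ under $\nu$ with respect to its law under $\mu$. Write $D[F\mid F']=D[F,F']-D[F']\ge0$.

We use two facts. First, convexity of relative entropy gives
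$$D[F\mid F']\le D[F\mid F',F'']\quad\text{if $F$ and $F''$ are independent given $F'$ under }\mu.\tag{4}$$
Second, let $A$ be a core with $\tau=1$ and let $\nu=\mu(\cdot\mid A)$. On $A$ we have $\nu(\omega\mid v)/\mu(\omega\mid v)=1/\mu(A\mid v)<2^{a(v)+t}$. So every view satisfies
$$D[\omega\mid V_i]\le\max_va(v)+t.\tag{5}$$

**Lemma 3.** *Let the pairs $(R^j,W^j)$, $j\in[d]$, be independent under $\mu$, each with maximal correlation at most $\rho<1$. Suppose that each value of each $R^j$ has probability at least $p$. Then every $\nu$ satisfies*
$$D[R]\le\kappa\big(D[R\mid W]+D[W\mid R]\big),\qquad\kappa=\frac{c_p}{1-\rho}.$$

*Proof.* The claim does not depend on the base of the logarithm, so we work in nats. For $u\ge0$ let $\mathrm{Ent}(u)=\mathbb Eu\ln u-\mathbb Eu\ln\mathbb Eu$. Then $\mathrm{Ent}(u)\ge\mathrm{Var}\sqrt u$. Indeed, after normalizing $\mathbb Eu=1$, Jensen's inequality gives
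$$\mathrm{Ent}(u)\ge-2\ln\mathbb E\sqrt u\ge1-(\mathbb E\sqrt u)^2.$$
In the other direction, $\mathrm{Ent}(u)\le c_p\mathrm{Var}\sqrt u$ on any finite space whose atoms have mass at least $p$ (Diaconis and Saloff-Coste, 1996, Theorem A.1).

First let $d=1$. Let $f$ be the density of $(R,W)$ under $\nu$ with respect to $\mu$. Put $\psi=\sqrt f-\mathbb E\sqrt f$, $\psi_1=\mathbb E[\psi\mid R]$ and $\psi_2=\mathbb E[\psi\mid W]$. In $L^2(\mu)$,
$$\|\psi_1\|^2+\|\psi_2\|^2=\langle\psi,\psi_1+\psi_2\rangle\le\|\psi\|\sqrt{(1+\rho)(\|\psi_1\|^2+\|\psi_2\|^2)}.$$
Therefore $\|\psi_1\|^2+\|\psi_2\|^2\le(1+\rho)\|\psi\|^2$. Apply the lower bound on $\mathrm{Ent}$ conditionally on $W$ and conditionally on $R$. This yields
$$D[R\mid W]+D[W\mid R]\ge2\|\psi\|^2-\|\psi_1\|^2-\|\psi_2\|^2\ge(1-\rho)\mathrm{Var}\sqrt f.$$
For $u=\mathbb E[f\mid R]$, Jensen's inequality gives $\mathbb E\sqrt u\ge\mathbb E\sqrt f$. Thus
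$$D[R]=\mathrm{Ent}(u)\le c_p\mathrm{Var}\sqrt u\le c_p\mathrm{Var}\sqrt f,$$
which proves the case $d=1$.

For general $d$, rewrite the claim as $(\kappa+1)D[R]+\kappa D[W]\le2\kappa D[R,W]$. Apply the case $d=1$ to the $\nu$-law of $(R^j,W^j)$ given $(R^{<j},W^{<j})$, average, and sum over $j$. By the chain rule, the right sides sum to $2\kappa D[R,W]$. By the chain rule and (4), $\sum_jD[R^j\mid R^{<j},W^{<j}]\ge D[R]$. The same holds for $W$. ∎

*Proof of Theorem 2.* Condition on $B$, so that the prompt is constant and $\omega=(R,C_1,\dots,C_r)$. Split the copies into $m$ blocks $W_1,\dots,W_m$ of size at most $K$, with $W_1=(C_1,\dots,C_K)$. Let $V_i$ reveal all entries outside block $i$, and take $\tau=1$.

Let $A$ be a core, $\nu=\mu(\cdot\mid A)$ and $W=(W_2,\dots,W_m)$. By (5),
$$D[R\mid W]\le D[\omega\mid V_1]\le\alpha(K)+t.$$
The blocks are independent given $R$ under $\mu$. So the chain rule, (4) and (5) give
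$$D[W\mid R]\le\sum_{i=2}^mD[W_i\mid R,V_i]\le\sum_{i=2}^mD[\omega\mid V_i]\le(m-1)(\alpha(K)+t).$$
Lemma 3 now gives $D[R]\le\Gamma$. Let $R(A)$ be the set of works that occur in $A$. The $\nu$-law of $R$ is supported on this set, so
$$\mu(R\in R(A))\ge2^{-D[R]}\ge2^{-\Gamma}.\tag{6}$$

Let $\mathcal E$ attain $H^{\beta'}_{\mathsf{Rec}}(R)$. If $A$ avoids $\mathcal E$, the left side of (6) is at most $\mathrm{cov}(A)\,2^{-H^{\beta'}_{\mathsf{Rec}}(R)}$. Hence $H_{\mathsf{core}}\ge H^{\beta'}_{\mathsf{Rec}}(R)-\Gamma$, and Theorem 1 proves the first claim.

For the second claim, let $T_y$ be the event that $R$ takes a value $x$ with $\mathbb P[R=x\mid Y=y]>2^\Gamma\,\mathbb P[R=x]$. Then $\mu(T_y)<2^{-\Gamma}$, so by (6) it contains no core. Theorem 7 gives $\mathbb P[\omega\in T_Y]\le m(\beta+\gamma)$. Outside this event, the joint law of $(R,Y)$ is at most $2^\Gamma$ times the product law. Average over $B$, which is independent of $R$. ∎

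**The dependence on the parameters.** In these examples $K=1$ and the dataset consists of the copies.

*Noise is necessary, even under DP.* Let $\delta\le1/4$. On input $(x,x)$, publish $x$ with probability $1/2$. On unequal inputs, publish the first with probability $\delta$ or the second with probability $\delta$. Otherwise output $\bot$. This mechanism is $(\ln\frac1{2\delta},\delta)$-DP, and it reveals an exactly duplicated work of any length with probability $1/2$.

*The factor $1/(1-\rho)$.* Let $R$ be uniform on $\{0,1\}^d$. Take two copies with flip probability $\eta\le1/6$, so that $1-\rho=2\eta$. Publish $C_1$ if the copies are within distance $3\eta d$, and $\bot$ otherwise. With either copy fixed there are at most $2^{h_2(3\eta)d}+1$ outputs, where $h_2$ is binary entropy. By Lemma 1, a budget of $O(\eta\log(1/\eta))\,d+\log(2/\beta)$ thus suffices to reveal $\Omega(d)$ bits about $R$ with high probability.

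*The number of copies.* The factor $1/(1-\rho)$ can grow exponentially with $r$, and such growth is unavoidable. Take an odd number $r$ of binary copies as above, and put $\theta=2(4\eta(1-\eta))^{(r-1)/2}$. Publish the coordinatewise majority if at most $\theta d$ coordinates are decided by one vote. This happens with probability $1-o(1)$. With $r-1$ copies fixed, only their tied coordinates can vary, and each of those is decided by one vote. So there are at most $2^{\theta d}+1$ outputs.

### A.4 Split Works

*Proof of Theorem 3.* Take $\tau=\lceil\theta m\rceil$ and $\mathcal E=\emptyset$, and let $A$ be a core. Every view determines $P$, so any nonempty part of $A$ with a fixed prompt is again a core. We may therefore assume that $P$ is constant on $A$.

Form the prefix tree of the sequences $(R_1,\dots,R_m)$ that occur in $A$. Fix $\omega\in A$, and let $e_j$ be the number of children of its prefix of length $j-1$. The view $V_j$ determines that prefix. So for $v=V_j(\omega)$,
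$$\mu(A\mid V_j=v)\le e_j\,2^{-a(v)-g}.$$
Thus $e_j>2^{g-t}$ whenever $A$ is not thin in $V_j$ at $\omega$. This holds for at least $m-\tau+1\ge(1-\theta)m$ indices.

A walk from the root that picks a uniform child at each step therefore reaches each leaf with probability at most $2^{-(1-\theta)m(g-t)}$. Hence there are at least $2^{(1-\theta)m(g-t)}$ leaves. Each guess covers at most $N_0$ of them. Apply Theorem 1 with $m/\tau\le1/\theta$. ∎

## B Supplement to Section 3

### B.1 Dominated Channels and the Noiseless Worst Case

*Proof of Lemma 1.* Let $F=\{y:\mathbb P[Y=y]<\gamma2^{-a}q(y)\}$, so that $\mathbb P[Y\in F]\le\gamma$. For any event $O$,
$$\mathbb P[(X,Y)\in O]\le\gamma+\beta+\sum_{(x,y)\in O,\ y\notin F}\mathbb P[X=x]\,q(y)\le\gamma+\beta+2^{a+t}\,\mathbb P[(X,Y')\in O].\qquad∎$$

*Proof of Theorem 4.* The first claim is Theorem 1.

For the converse, choose cores $A_1,A_2,\dots$ greedily. At each step take a core of least covering number among those disjoint from all earlier choices, and stop when there is none. The covering numbers are nondecreasing. The mechanism outputs $i$ if $S\in A_i$, and $\bot$ on every other dataset. On output $i$, the attack lists a smallest cover of $A_i$.

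Fix the entries outside a set $\sigma$ of size $k$. Each $A_i$ compatible with this fixing has conditional probability greater than $2^{-\alpha(k)-t}$. These events are disjoint, so the mechanism has at most $2^{\alpha(k)+t}+1\le2^{\alpha(k)+t+1}$ possible outputs. Lemma 1, with $q$ the counting measure on those outputs, gives the stated budget.

If $L_{\beta'}=\infty$ there is nothing more to prove. Otherwise let $\mathcal E$ be the union of the $A_i$ with $\log\mathrm{cov}(A_i)\le L_{\beta'}$. By the greedy rule, every core disjoint from $\mathcal E$ has $\log\mathrm{cov}>L_{\beta'}$. The definition of $L_{\beta'}$ then forces $\mu(\mathcal E)>\beta'$. On $\mathcal E$ the attack has $\log G\le L_{\beta'}$. ∎

### B.2 Proof of Theorem 5

For any attack, let $\Lambda(y)$ be its first $N$ guesses. Since $Y$ is independent of $(R,P)$ given $S$, we have $\mathbb P[G\le N]=\mathbb E\,s_{\Lambda(Y)}(S)$. Theorem 7 with $\omega=S$ gives the left inequality.

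For the right inequality, let $x$ range over the support of $S$. Identify a value $v$ of a standard view with the set of datasets having that value, and put $Q_v=2^{a(v)+t}$. Only finitely many distinct functions $s_\Lambda$ occur, and we keep one list for each. Consider the linear program that maximizes
$$\sum_{x,\Lambda}\mu(x)\,M(\Lambda,x)\,s_\Lambda(x)$$
over nonnegative $M,q,e$, subject to
$$\sum_\Lambda M(\Lambda,x)\le1,\qquad M(\Lambda,x)\le q_{V_\sigma(x)}(\Lambda)+e_\sigma(\Lambda,x),$$
$$\sum_\Lambda q_v(\Lambda)\le Q_v,\qquad\sum_\Lambda e_\sigma(\Lambda,x)\le\beta+\gamma.$$
It is feasible and bounded. Call its value $\mathrm{OPT}$.

**A mechanism from the primal.** On input $x$, output $\Lambda$ with probability $M(\Lambda,x)$ and $\bot$ with the remaining probability. Outside the support, always output $\bot$. Apply Lemma 1 with the measure $q_v$ plus a unit mass at $\bot$. The mechanism has budget $(\alpha+2t+1,\beta+2\gamma)$, and guessing from its output succeeds with probability at least $\mathrm{OPT}$.

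**A certificate from the dual.** By strong duality there are nonnegative $b_0,w_\sigma,\lambda_\sigma,c$ with
$$\mathbb Eb_0+\sum_vQ_v\,c(v)+(\beta+\gamma)\sum_\sigma\mathbb Ew_\sigma=\mathrm{OPT},$$
such that for all $\Lambda,x,\sigma$ and all values $v$ of $V_\sigma$,
$$s_\Lambda(x)\le b_0(x)+\sum_\sigma\lambda_\sigma(\Lambda,x),\qquad\lambda_\sigma(\Lambda,x)\le w_\sigma(x),\qquad\sum_{x\in v}\mu(x)\lambda_\sigma(\Lambda,x)\le c(v).$$
For a value $v$ of $V_\sigma$, write $W_v(A)=\sum_{x\in A\cap v}\mu(x)w_\sigma(x)$ and $W_v=W_v(v)$. Define
$$b(x)=b_0(x)+\sum_\sigma w_\sigma(x)\,\frac{Q_v\,c(v)}{W_v}\bigg|_{v=V_\sigma(x)},$$
omitting the terms with $W_v=0$. Then $\mathbb Eb\le\mathbb Eb_0+\sum_vQ_vc(v)$, so the certificate $(b,w)$ costs at most $\mathrm{OPT}$.

It remains to show that it blocks each $s_\Lambda$. Fix a nonempty $A$, and call $v$ *heavy* if $W_v(A)>W_v/Q_v$. Then $A$ is $\sigma$-thin at $x$ exactly when $V_\sigma(x)$ is not heavy. Bound $\lambda_\sigma$ by $w_\sigma$ on the values that are not heavy, and use the constraint involving $c(v)$ on the heavy ones. This gives
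$$\sum_{x\in A}\mu(x)\Big(s_\Lambda(x)-b_0(x)-\sum_{\sigma\text{ thin at }x}w_\sigma(x)\Big)\le\sum_{v\text{ heavy}}c(v).$$
By the definitions of heaviness and of $b$,
$$\sum_{v\text{ heavy}}c(v)\le\sum_{v\text{ heavy}}\frac{Q_v\,c(v)\,W_v(A)}{W_v}\le\sum_{x\in A}\mu(x)\big(b(x)-b_0(x)\big).$$
Thus (2) holds on average over $A$, and hence at some point of $A$. We conclude that $\mathrm{Cert}_N\le\mathrm{OPT}\le\mathrm{Risk}_N(\alpha+2t+1,\beta+2\gamma)$. ∎

### B.3 Proof of Theorem 6

**Lower bound.** Write $\omega^j=(R^j,X^j_1,\dots,X^j_n)$. Use the standard views together with $V_\emptyset=S$, and set $a_0=0$, $\tau=1$ and $\gamma=1/d$. Let $\mathcal E$ be the event that the empirical law of the $\omega^j$ differs from $\pi$ by more than $d^{-1/3}$ at some point. The failure probability in Theorem 1 tends to zero. It therefore suffices to show that $\log\mathrm{cov}(A)\ge(\mathcal R-o(1))d$ along every sequence of cores $A$ disjoint from $\mathcal E$.

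Draw $\omega$ from $\nu=\mu(\cdot\mid A)$, and let $Z$ be the first successful guess in a smallest cover of $A$. Let $J$ be uniform on $[d]$ and independent of $\omega$. Put
$$\mathsf U=(J,\omega^{<J}),\qquad(\mathsf R,\mathsf X)=\omega^J,\qquad\mathsf Z=Z^J.$$
The law of $(\mathsf R,\mathsf X)$ tends to $\pi$, and $\mathbb P[\mathsf Z\ne\mathsf R]\le\Delta$. Also,
$$\log\mathrm{cov}(A)\ge I(\omega;Z)=\sum_jI(\omega^j;Z\mid\omega^{<j})\ge d\,I(\mathsf R;\mathsf Z\mid\mathsf U).\tag{7}$$

Every world in $A$ has empirical law close to $\pi$ and supported within the support of $\pi$. Hence
$$D[\omega\mid V_\sigma]=d\,H_\pi(\mathsf R,\mathsf X\mid\mathsf X_{\notin\sigma})-H_\nu(\omega\mid X_{\notin\sigma})+o(d).$$
By the chain rule, $H_\nu(\omega\mid X_{\notin\sigma})\le d\,H(\mathsf R,\mathsf X\mid\mathsf U,\mathsf X_{\notin\sigma})$. Combining these with (5) gives
$$I(\mathsf U;\mathsf R,\mathsf X\mid\mathsf X_{\notin\sigma})\le a_{|\sigma|}+o(1)\qquad(0\le|\sigma|\le K).\tag{8}$$

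Consider the vector formed by the law of $(\mathsf R,\mathsf X,\mathsf Z)$, the entropies $H(\mathsf R,\mathsf X\mid\mathsf U,\mathsf X_{\notin\sigma})$, and $I(\mathsf R;\mathsf Z\mid\mathsf U)$. It is an average, over $\mathsf U$, of a fixed continuous function of the conditional law of $(\mathsf R,\mathsf X,\mathsf Z)$. So it lies in the convex hull of a fixed compact subset of a Euclidean space. That hull is compact, and each of its points is realized by a finite $\mathsf U$.

By (8), every subsequential limit is feasible for $\mathcal R$. The case $\sigma=\emptyset$ supplies the constraint $I(\mathsf U;\mathsf R\mid\mathsf X)=0$. Now (7) proves the claim.

**Upper bound.** Fix a small $\theta>0$ and a feasible pair with objective at most $\mathcal R+\theta$. With independent probability $\theta$, replace $(\mathsf U,\mathsf Z)$ by $(*,\mathsf R)$, where $*$ is a new symbol. The Markov constraint is preserved, and now
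$$I(\mathsf U;\mathsf X_\sigma\mid\mathsf X_{\notin\sigma})\le(1-\theta)a_{|\sigma|},\qquad\mathbb P[\mathsf Z\ne\mathsf R]\le(1-\theta)\Delta.$$
The objective is at most $\mathcal R+\theta+\theta H(\mathsf R)$. Choose $\theta$ so that this is less than $\mathcal R+\xi$.

On a dataset $x$ in the support, the mechanism draws independent tokens $u^j$ from $\mathbb P_{\mathsf U|\mathsf X}(\cdot\mid x^j)$. It publishes $u$ if, for every $1\le|\sigma|\le K$,
$$\prod_j\mathbb P(u^j\mid x^j)\le2^{(1-\theta/2)a_{|\sigma|}d}\prod_j\mathbb P(u^j\mid x^j_{\notin\sigma}).$$
In all other cases it outputs $\bot$. Once $x_{\notin\sigma}$ is fixed, the right side together with a unit mass at $\bot$ dominates the output law. Apply Lemma 1 with zero excess mass and $\gamma=\beta$. It gives the bound $(1-\theta/2)a_kd+1+\log(1/\beta)$, which is at most $a_kd$ for large $d$. By the law of large numbers, $u$ is published with probability tending to one.

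The pairs $(R^j,u^j)$ are independent with the law of $(\mathsf R,\mathsf U)$. The attack draws $\lfloor2^{(\mathcal R+\xi)d}\rfloor$ independent strings from $\prod_j\mathbb P_{\mathsf Z|\mathsf U}(\cdot\mid u^j)$.

We now use the covering lemma (El Gamal and Kim, 2011, Lemma 3.3). At any rate above $I(\mathsf R;\mathsf Z\mid\mathsf U)$, and for every small enough $\theta'>0$, it states that with probability tending to one some drawn string $z$ makes all joint frequencies of $(u,R,z)$ lie within a factor $1\pm\theta'$ of their probabilities. For $\theta'\le\theta$, that string is within distance $(1+\theta')(1-\theta)\Delta d\le\Delta d$ of $R$. ∎
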